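# Linear Regression with Arbitrary Oblivious Errors and Few Observations per Source

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear regression in $\mathbb R^d$ from $n$ sources, each supplying $t$ observations. An unknown set of $m$ sources is reliable. The errors of the other sources are arbitrary, subject to being fixed before the covariates are drawn and to a known bound that may be exponentially large. For $t=1$, sub-constant error is known to require $m\gtrsim\sqrt{nd}$.

We show that $m=\tilde O(d)$ is enough, in polynomial time, if $t=2$ and the covariates are centered, or if $t=3$. Every source may have its own covariate distribution, provided that the covariates are bounded and those of the reliable sources are well spread. Up to logarithmic factors, the error matches the rate of least squares on the reliable sources. The values $t=2$ and $t=3$ are both optimal: with one observation fewer, $m\gtrsim\sqrt{nd}$ is necessary. For $t=3$, error-free reliable sources and a common covariate distribution of polynomial bit length, it suffices that no affine hyperplane has probability above $1/2$.

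The main new tool is a random complex weighting of the estimating equations, which removes their bias to all orders without any symmetry assumption.

## 1 INTRODUCTION

In linear regression we estimate a vector $\beta\in\mathbb R^d$ from pairs $(x,y)$ with $y=\langle x,\beta\rangle+\eta$. When data are pooled from many sensors or crowd workers, the size of the error $\eta$ depends on the source, and we rarely know which sources to trust. The *subset-of-signals* model [Liang and Yuan, 2020] asks how many of the $n$ sources must be accurate for estimation to be possible.

Chaudhary and Bhaskara [2026] introduced a second resource into this question, the number $t$ of observations per source. For Gaussian errors with unknown variances and fixed $d$, they showed that about $n^{5/6}$ accurate sources suffice when $t=2$, using time $\mathrm{poly}(n^d)$. They asked for algorithms that handle large $d$, for the recovery threshold as a function of $t$, and for bounds that reflect the individual noise levels. For $t=1$, Compton and Schramm [2026] located the threshold at $m\approx d^{3/4}n^{1/4}$ and attained it in polynomial time.

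Both works rely on a model for the *unreliable* sources, whose errors must be independent, symmetric and unimodal. A broken sensor need not behave this way. It may be biased, it may drift, and it may fail together with its neighbors. The literature on *oblivious contamination* allows all of this, and requires only that the errors be independent of the covariates. That generality has been expensive. For $t=1$ the threshold rises to $m\approx\sqrt{nd}$ [d'Orsi et al., 2021]. Even when the reliable observations are exact, there is evidence that efficient algorithms need $m$ to grow like $\sqrt n$ [Diakonikolas et al., 2025].

### 1.1 OUR RESULTS

We show that the polynomial dependence on $n$ disappears once each source supplies two or three observations, and we determine when each number is needed.

**Problem Setup.** Source $i\in[n]$ has a distribution $\mathcal D_i$ on $\mathbb R^d$ and real errors $\eta_i^{(1)},\dots,\eta_i^{(t)}$. We observe independent covariates $x_i^{(j)}\sim\mathcal D_i$ and responses
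$$y_i^{(j)}=\langle x_i^{(j)},\beta\rangle+\eta_i^{(j)},\qquad j\in[t].$$
The errors are fixed numbers, which may depend on $\beta$, on the $\mathcal D_i$ and on one another. Random errors independent of the covariates are covered by conditioning.

The algorithm receives a bound $R$ on $\|\beta\|$ and on all $|\eta_i^{(j)}|$, and a precision $r\in(0,R]$. We write
$$L=\ln n+\ln\ln(3R/r),$$
so $L=O(\log n)$ even when $R/r=2^{\mathrm{poly}(n)}$. We use two assumptions.

1. **(Scaling)** Each $\mathcal D_i$ is supported on the unit ball.
2. **(Reliable sources)** There is a set $S$ of $m$ sources whose errors are at most $\sigma\le R$ in absolute value, and $\sum_{i\in S}\mathrm{Cov}(\mathcal D_i)\succeq\kappa\frac md I$.

For centered $\mathcal D_i$ and $m\ge2d$, the well-spread assumption of Chaudhary and Bhaskara gives the covariance condition with a constant $\kappa$. The algorithm is not told $S$, $m$, $\sigma$, $\kappa$ or the $\mathcal D_i$.

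**Theorem 1.1.** *Suppose that Assumptions 1 and 2 hold, and that either $t=2$ and every $\mathcal D_i$ has mean zero, or $t=3$. If $m\ge CdL^8/\kappa$, then an algorithm using $O(n^{3/2}d^2\log(nR/r))$ arithmetic operations returns $\hat\beta$ with the following property. For each fixed unit vector $v$, with probability at least $1-e^{-L^2}$,*
$$|\langle v,\hat\beta-\beta\rangle|\le CL^3\max(\sigma,r)\sqrt{\frac d{\kappa m}}.$$

Under our scaling, $\sigma\sqrt{d/(\kappa m)}$ is the rate in each direction for least squares on $S$ alone, with Gaussian errors of size $\sigma$. Fewer than $d/t$ reliable sources would not even supply $d$ equations. Theorem 3.1 gives a finer bound in terms of the errors of all sources. It also covers the model of Chaudhary and Bhaskara with $t=2$ and uncentered covariates, where it replaces $n^{5/6}$ by $\tilde O(d)$.

The proof has two ingredients. The first is that two observations give a residual in the plane. Stack the covariates of source $i$ into a $2\times d$ matrix $X_i$, and consider the equation
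$$\sum_iX_i^\top\psi(y_i-X_ib)=0,$$
where $\psi(z)\approx z/\|z\|^{2-\gamma}$ beyond a smoothing scale $\rho$, and $\gamma=1/\ln n$. A source with a large error $\eta\in\mathbb R^2$ adds about $\|\eta\|^{-2}$ to the variance of this sum at $b=\beta$. It also adds $\operatorname{div}\psi(\eta)\approx\gamma\|\eta\|^{-2}$ to the expected Jacobian, whatever the direction of $\eta$. So every source compensates for the noise it introduces. Nothing similar is possible on the line, where $\psi'\ge c\psi^2$ forces $\psi=0$.

The equation is not monotone. We can control it only while *every* fitted value is within a fraction of $\rho$ of the truth, so we follow its root as $\rho$ decreases. This calls for an error bound in the direction of each covariate, and a Euclidean bound would lose a factor $\sqrt d$. The obstacle to a directional bound is the bias of the root, and neither the errors nor the covariates have a symmetry that cancels it.

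The second ingredient removes this bias. We multiply the $i$th term by a random complex number $\omega_i$ with
$$\mathbb E\,\omega_i=1,\qquad\mathbb E\,\omega_i^k=0\quad\text{for all }k\ge2.$$
Informally, if the root is expanded in powers of the sources' contributions, only terms in which some source appears more than once can have nonzero mean. The weights give exactly those terms mean zero.

When the reliable sources are exact and the covariates share one distribution, we can drop the scaling and conditioning assumptions.

**Theorem 1.2.** *Let $t=3$, and let all $\mathcal D_i$ equal a distribution on $\mathbb Z^d\cap[-2^\nu,2^\nu]^d$, $\nu\ge1$, that gives every affine hyperplane probability at most $1/2$. Suppose that $\|\beta\|$ and all errors are at most $2^\nu$ in absolute value, and that $m\ge Cd\log^8(2n\nu)$ sources have no error. Then, with probability at least $1-1/n$, an algorithm using $\mathrm{poly}(n,\nu)$ arithmetic operations returns $\hat\beta$ with $\|\hat\beta-\beta\|\le2^{-\nu}$.*

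Finally, neither value of $t$ in Theorem 1.1 can be lowered, regardless of running time.

**Theorem 1.3.** *Let $d$ divide $m$ and $n$, and let $Cd\le m\le c\sqrt{nd}$. Consider either $t=1$ with centered $\mathcal D_i$, or $t=2$ with general $\mathcal D_i$. For every estimator there is an instance satisfying Assumptions 1 and 2, with $\sigma=1$, $\kappa=1/2$ and $R=n^2$, on which $|\hat\beta_1-\beta_1|\ge1/2$ with probability at least $1/4$.*

### 1.2 RELATED WORK

Estimation from small groups with unknown variances goes back to Neyman and Scott [1948]. For spherical Gaussians with a common mean, Compton and Valiant [2024] showed that rates close to the known-variance rate are attainable already in dimension two. This is a precedent for the role of the plane in our argument. The regression algorithm of Compton and Schramm [2026] assumes independent symmetric unimodal errors and i.i.d. sub-Gaussian covariates.

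Regression with corrupted responses was studied as a decoding problem by Candès and Tao [2005]. Consistent estimators under oblivious contamination were developed by Bhatia et al. [2017], Suggala et al. [2019] and d'Orsi et al. [2021]. With a clean fraction $\alpha=m/n$, the last work obtains the sample size $d/\alpha^2$. In the noiseless Gaussian case, Diakonikolas et al. [2025] show that the factor $1/\alpha^2$ is necessary for efficient statistical query algorithms. Our requirement is $n=\tilde O(d/\alpha)$. This is consistent with their bound, because pairing unrelated observations leaves only an $\alpha^2$ fraction of clean pairs. Das et al. [2023] allow fully adversarial sources, but use batches of size $\tilde\Omega(1/\alpha)$ and output a list.

The closest precedent we know for arbitrary errors in blocks is Donoho et al. [2013], on message passing with James–Stein shrinkage for block-sparse recovery. Translated to regression, their phase transition indicates that $O(d)$ exact sources suffice for $t\ge3$, with Gaussian covariates and $m,d,n$ proportional. Our comparison of $\operatorname{div}\psi$ with $\|\psi\|^2$ is the one behind that shrinkage rule [Stein, 1981].

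Gradually reducing the smoothing in a nonconvex loss is a standard method [Blake and Zisserman, 1987, Chartrand and Yin, 2008]. The bias of M-estimators in growing dimension is also classical, and leads to conditions such as $d^{3/2}\ll n$ [Huber, 1973, Mammen, 1989]. Stefanski [1989] used imaginary Gaussian noise to build unbiased estimators of analytic functions. Our weights are related in spirit, but require no knowledge of the data distribution. The reweighting in Section 4 follows Cohen et al. [2015].

## 2 PRELIMINARIES AND ASSUMPTIONS

**Notation.** We use $\|\cdot\|$ for the Euclidean norm of a real or complex vector and for the operator norm, and write $\|v\|_M=\|M^{1/2}v\|$. The transpose $z^\top$ involves no conjugation. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides powers of $L$. Running times count operations on real numbers, including elementary functions.

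All our upper bounds go through the following form of the problem.

**Definition 2.1** (Balanced instance). A *balanced instance* consists of pairs $(X_i,y_i)$ with $y_i=X_i\beta+\eta_i$. The $\eta_i\in\mathbb R^2$ are fixed, and the $X_i$ are independent real $2\times d$ matrices such that
$$\|X_i\|\le1,\qquad\mathbb EX_i=0,\qquad\mathbb E[X_i^\top AX_i]=\operatorname{tr}(A)\,\Sigma_i\quad\text{for every }2\times2\text{ matrix }A.$$
Here $\Sigma_i=\frac12\mathbb E[X_i^\top X_i]$.

**Lemma 2.2.** *Suppose that the covariates lie in the unit ball and are independent across sources. Each of the following can be converted to a balanced instance with $\|\eta_i\|\le\max_j|\eta_i^{(j)}|$.*

*(a) $t=2$, with covariates drawn independently from a centered $\mathcal D_i$. Then $\Sigma_i=\frac14\mathrm{Cov}(\mathcal D_i)$.*

*(b) $t=3$, with exchangeable covariates in each source. Then $\Sigma_i=\frac18\mathbb E(x_i^{(1)}-x_i^{(2)})(x_i^{(1)}-x_i^{(2)})^\top$, which is $\frac14\mathrm{Cov}(\mathcal D_i)$ for independent draws.*

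*(c) $t=2$, with covariates drawn independently from any $\mathcal D_i$, and with random errors that are independent of each other and of the covariates, the two errors of each source sharing a symmetric law. Then $\Sigma_i=\frac14\mathbb E_{\mathcal D_i}xx^\top$, conditionally on the converted errors.*

*Proof.* Stack the observations of each source as rows. For (a), divide by 2.

For (b), multiply by $P/2$, where the rows of $P\in\mathbb R^{2\times3}$ are orthonormal and orthogonal to $(1,1,1)$. By exchangeability, the three covariates have the same mean, and $\mathbb E\,x^{(j)}x^{(k)\top}=U+\mathbf 1_{j=k}V$, where $V=\frac12\mathbb E(x^{(1)}-x^{(2)})(x^{(1)}-x^{(2)})^\top$. Multiplication by $P$ removes the mean and the term $U$. It leaves two uncorrelated rows with covariance $V$.

For (c), multiply by $O_i/2$, where $O_i$ is a uniformly random signed permutation matrix. The new errors are independent of the $O_i$, and we have $\mathbb EO_i=0$ and $\mathbb E[O_i^\top AO_i]=\frac12\operatorname{tr}(A)I$. ∎

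Part (b) needs very little randomness. It applies to any three fixed measurement vectors that are presented to the source in a random order.

We use the matrix Bernstein inequality [Tropp, 2012, Theorem 1.6]. Let $Y_i$ be independent centered complex $d\times d$ matrices with $\|Y_i\|\le a$, and suppose that $\sum\mathbb EY_iY_i^*$ and $\sum\mathbb EY_i^*Y_i$ have norm at most $s^2$. Then
$$\Pr\Big[\Big\|\sum Y_i\Big\|\ge u\Big]\le2d\exp\Big(-\frac{u^2}{2s^2+2au/3}\Big).$$

We also need a concentration bound that tolerates a rare exceptional event. It is proved in Appendix A.

**Lemma 2.3.** *Let $\xi=(\xi_1,\dots,\xi_n)$ have independent entries, let $\xi'$ be an independent copy, and let $\xi^{(i)}$ be $\xi$ with $\xi_i$ replaced by $\xi_i'$. Let $f$ be complex-valued with $|f|\le K$, and let $s,q\ge1$. If $\sum_i|f(\xi)-f(\xi^{(i)})|^2\le s^2$ with probability at least $1-\pi$, then*
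$$\Pr\big[|f(\xi)-\mathbb Ef(\xi)|\ge6qs\big]\le6e^{-q}+16nK^2\pi.$$

## 3 NEWTON CONTINUATION WITH COMPLEX WEIGHTS

Fix a balanced instance. Put $\gamma=1/\ln n$ and $\Lambda=C_0L^8$, where the absolute constant $C_0$ is chosen large after all the other constants in the analysis. For $z\in\mathbb C^2$ and $\rho>0$, define
$$\psi(z)=z\,(1+z^\top z)^{\gamma/2-1},\qquad\psi_\rho(z)=\rho\,\psi(z/\rho),\qquad w_\rho(z)=\Big(1+\frac{\|z\|^2}{\rho^2}\Big)^{\gamma/2-1},$$
using the principal branch. Given weights $\omega_i\in\mathbb C$ and a point $b\in\mathbb C^d$, write $z_i=y_i-X_ib$ and set
$$G_\rho(b)=\sum_i\omega_iX_i^\top\psi_\rho(z_i),\qquad J_\rho(b)=\sum_i\omega_iX_i^\top\nabla\psi_\rho(z_i)X_i,\qquad W_\rho(b)=\sum_iw_\rho(z_i)X_i^\top X_i.$$

> **Algorithm 1: Complex-Weighted Continuation**
>
> **Input:** pairs $(X_i,y_i)$ for $i\in[n]$, and $0<r\le R$.
>
> 1. Draw independent angles $\varphi_i\in[0,2\pi)$ with density $(1+\cos\varphi)/2\pi$. Set $\omega_i=2e^{\mathrm i\varphi_i}$.
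> 2. Set $b\leftarrow0$ and $\rho\leftarrow\sqrt n\,R$.
> 3. While $\rho>r$ and $W_\rho(b)\succeq10\Lambda I$: set $\rho\leftarrow(1-n^{-1/2})\rho$, and then $b\leftarrow b+J_\rho(b)^{-1}G_\rho(b)$.
>
> **Output:** $\hat\beta=\operatorname{Re}b$.

Our guarantee is stated in terms of
$$\mathcal I(\rho)=\sum_{i=1}^n\frac{\Sigma_i}{\rho^2+\|\eta_i\|^2}.$$
Up to a factor 2, this is the Fisher information of a Gaussian model in which source $i$ has the *known* variance $\rho^2+\|\eta_i\|^2$.

**Theorem 3.1.** *Consider a balanced instance with $\|\beta\|\le R$ and $\|\eta_i\|\le R$ for all $i$. Suppose that $\rho_*\in[r,R]$ satisfies $\rho_*^2\,\mathcal I(\rho_*)\succeq20\Lambda I$. Then for each fixed $v\in\mathbb R^d$, with probability at least $1-e^{-L^2}$, all steps of Algorithm 1 are defined and*
$$|\langle v,\hat\beta-\beta\rangle|\le CL^3\sqrt{v^\top\mathcal I(\rho_*)^{-1}v}.$$

Taking traces in the hypothesis gives $n\ge d\Lambda$, so we may assume that $n$ is large and that $d\le n$. The algorithm makes $O(\sqrt n\log(nR/r))$ iterations, each costing $O(nd^2)$ operations.

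Theorem 1.1 follows from Lemma 2.2(a,b) with $\rho_*=\max(\sigma,r)$, because the reliable sources alone give $\rho_*^2\mathcal I(\rho_*)\succeq\frac{\kappa m}{8d}I$.

For the Gaussian model of Chaudhary and Bhaskara we use Lemma 2.2(c), with $R$ bounding the realized errors. With probability $1-e^{-cm}$, half of the $m$ low-variance sources have both errors at most 2. Their well-spread assumption gives every $2d$ sources a total second-moment matrix that is at least a constant multiple of $I$. Hence $m=\tilde O(d)$ suffices there too.

### 3.1 THE SCORE AND THE WEIGHTS

The following lemma is proved in Appendix B. Its trace bound is where two observations are needed.

**Lemma 3.2.** *Let $\eta\in\mathbb R^2$, $w=w_1(\eta)$ and $p=w+n^{-2}$. Then $\nabla\psi(\eta)$ is real symmetric, has norm at most $w$, and has trace at least $\gamma w$. Moreover, $\psi$ is holomorphic on a neighborhood of $\{z\in\mathbb C^2:\|z-\eta\|\le1/8\}$, and on this set*
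$$\|\psi(z)\|+\|\nabla\psi(z)z\|\le C\sqrt p,\qquad\|\nabla^2\psi(z)\|\le Cp,\qquad w/2\le w_1(z)\le2w.$$

Now let $f$ be holomorphic on $\{|\omega|<2\}$ and continuous on its closure. Since $1+\cos\varphi=1+\frac12e^{\mathrm i\varphi}+\frac12e^{-\mathrm i\varphi}$, Cauchy's formula gives
$$\mathbb Ef(\omega_i)=f(0)+f'(0).\tag{1}$$

### 3.2 THE ROOT AT A FIXED SCALE

Define
$$p_i(\rho)=w_\rho(\eta_i)+n^{-2}\le2,\qquad M_\rho=\sum_ip_i(\rho)\Sigma_i.$$
Directly from the definitions, for $\rho'\le\rho$,
$$(\rho'/\rho)^2p_i(\rho)\le p_i(\rho')\le p_i(\rho),\qquad M_\rho\succeq\rho^2\mathcal I(\rho).\tag{2}$$
Call $\rho$ *admissible* if $M_\rho\succeq\Lambda I$. Fix such a $\rho$, put $\tau=\Lambda^{-1/2}$, and change coordinates to
$$Z_i=X_iM_\rho^{-1/2},\qquad\theta=M_\rho^{1/2}(\beta-b)/\rho.$$
Then $\|Z_i\|\le\tau$, and $M_\rho^{-1/2}G_\rho(b)/\rho$ becomes
$$F(\theta)=\sum_i\omega_iZ_i^\top\psi(\eta_i/\rho+Z_i\theta).$$
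The update in Algorithm 1 is a Newton step for $F$. With $A_i=\nabla\psi(\eta_i/\rho)$, define
$$B=\sum_i\omega_iZ_i^\top A_iZ_i,\qquad H=\mathbb EB,\qquad Q=\sum_ip_iZ_i^\top Z_i.$$
Note that $\mathbb EQ=2I$. Whenever $Q\preceq3I$, we have for all $\theta\in\mathbb C^d$ and $u_i\in\mathbb C^2$
$$\sum_ip_i\|Z_i\theta\|^2\le3\|\theta\|^2,\qquad\Big\|\sum_iZ_i^\top u_i\Big\|^2\le3\sum_i\frac{\|u_i\|^2}{p_i}.\tag{3}$$
The second inequality follows from the first by Cauchy–Schwarz.

Call the sample *typical* if $\|B-H\|\le\gamma/16$ and $\|Q-2I\|\le1/2$. Let $\varepsilon=c_0\gamma$ for a small absolute constant $c_0$, and consider the convex set
$$\mathcal K=\{\theta\in\mathbb C^d:\|Z_i\theta\|\le\varepsilon\text{ for all }i\}.$$

**Lemma 3.3.** *We have $H\succeq\frac\gamma2I$, and the sample is typical with probability at least $1-e^{-21L^2}$. For a typical sample and $\theta,\theta'\in\mathcal K$:*

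*(a) $\|F(\theta)-F(\theta')\|\ge\frac\gamma3\|\theta-\theta'\|$.*

*(b) If $F(\theta')=0$, then the Newton step from $\theta$ is defined and at least halves the distance to $\theta'$.*

The proof is in Appendix C. The main difficulty is to show that $\mathcal K$ contains a root at all, which we do in Appendix D.

**Proposition 3.4.** *Let $\rho$ be admissible and fix $v\in\mathbb R^d$. With probability at least $1-2e^{-8L^2}$, the sample is typical and $F$ has a zero $\theta_*$ with*
$$\max_i\|Z_i\theta_*\|\le\tfrac34\varepsilon,\qquad|v^\top\theta_*|\le CL^3\|v\|.$$

### 3.3 FOLLOWING THE ROOT

*Proof of Theorem 3.1.* The scales that the algorithm can visit form a deterministic list of length at most $e^{2L}$. Apply Proposition 3.4, with the vector $M_\rho^{-1/2}v$, at every admissible scale in this list. With probability at least $1-e^{-L^2}$, the sample is typical at each of them, and $G_\rho$ has a zero $b_\rho$ with
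$$\max_i\|X_i(b_\rho-\beta)\|\le\tfrac34\varepsilon\rho,\qquad|v^\top(b_\rho-\beta)|\le CL^3\rho\,\|v\|_{M_\rho^{-1}}.\tag{4}$$
On this event we prove the following invariant, for a large absolute constant $C_1$. Whenever the loop condition is tested, $\rho$ is admissible and
$$\|b-b_\rho\|_{M_\rho}\le C_1\rho/\gamma.\tag{5}$$
Since $2C_1\tau/\gamma\le\varepsilon/4$, the bound (5) places $b$ in the set corresponding to $\mathcal K$, and it does so even with $2C_1$ in place of $C_1$.

*Initialization.* The scale $\rho=\sqrt nR\ge\rho_*$ is admissible by (2). Since $M_\rho\preceq nI$, we have $\|\beta\|_{M_\rho}\le\rho$. Also $\|\psi_\rho(\eta_i)\|^2\le p_iR^2$, so Lemma 3.3(a) and (3) give $\|b_\rho-\beta\|_{M_\rho}\le C\rho/\gamma$. Thus (5) holds for $b=0$.

*The test.* Under the invariant, Lemma 3.2 shows that $w_\rho(y_i-X_ib)$ is within a factor 2 of $w_\rho(\eta_i)$. Typicality gives
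$$\tfrac32M_\rho\preceq\sum_ip_iX_i^\top X_i\preceq\tfrac52M_\rho.$$
The terms $n^{-2}$ in the $p_i$ contribute at most $I/n\preceq M_\rho/2$ to this sum. Therefore
$$\tfrac12M_\rho\preceq W_\rho(b)\preceq5M_\rho.\tag{6}$$
If the loop continues, then $M_\rho\succeq2\Lambda I$. The next scale $\rho'=(1-n^{-1/2})\rho\ge\frac34\rho$ is then admissible by (2).

*The step.* We have $\partial_\rho\psi_\rho(z)=\psi(z/\rho)-\nabla\psi(z/\rho)z/\rho$. For $z_i=y_i-X_ib_\rho$, Lemma 3.2, (2) and (4) therefore give
$$\|\psi_{\rho'}(z_i)-\psi_\rho(z_i)\|\le C(\rho-\rho')\sqrt{p_i(\rho')}.$$
Since $G_\rho(b_\rho)=0$, inequality (3) yields
$$\|G_{\rho'}(b_\rho)\|_{M_{\rho'}^{-1}}\le C\sqrt n\,(\rho-\rho')=C\rho.$$
By (4), both $b_\rho$ and $b_{\rho'}$ lie in the set corresponding to $\mathcal K$ at scale $\rho'$. Lemma 3.3(a) gives $\|b_\rho-b_{\rho'}\|_{M_{\rho'}}\le C_2\rho/\gamma$, where $C_2$ does not depend on $C_1$. Take $C_1\ge2C_2$. As $M_{\rho'}\preceq M_\rho$,
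$$\|b-b_{\rho'}\|_{M_{\rho'}}\le(C_1+C_2)\rho/\gamma\le2C_1\rho'/\gamma.$$
By Lemma 3.3(b), the Newton step restores (5) at scale $\rho'$.

*Termination.* At exit, either $\rho\le r$, or (6) shows that $M_\rho\not\succeq20\Lambda I$. In both cases $\rho\le\rho_*$, by (2). Hence $M_\rho/\rho^2\succeq\mathcal I(\rho)\succeq\mathcal I(\rho_*)$. Combining (4) and (5) and taking real parts completes the proof. ∎

## 4 REMOVING THE SCALING ASSUMPTION

Because the errors are arbitrary, we may rescale a source by any function of the *unordered* triples of covariates. We use this freedom to bound all leverage scores.

*Proof of Theorem 1.2.* Shuffle the sources uniformly at random. Multiply each triple by the matrix $P$ from Lemma 2.2(b) to obtain $(X_i,y_i)$. The matrix
$$Y_i=X_i^\top X_i=\tfrac13\sum_{j<k}(x_i^{(j)}-x_i^{(k)})(x_i^{(j)}-x_i^{(k)})^\top$$
depends only on the unordered triple, and $3Y_i$ has integer entries.

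*Every majority spans.* For fixed $v\ne0$, the event $X_iv=0$ says that the three values $\langle x_i^{(j)},v\rangle$ coincide. It has probability at most $1/4$. If the rows of more than $n/2$ sources fail to span $\mathbb R^d$, their span is generated by at most $d$ of these sources. For each set of at most $d$ sources that fails to span, choose $v\neq0$ orthogonal to its rows. By Hoeffding's inequality, the probability that $n/2-d$ other sources satisfy $X_iv=0$ is at most $e^{-cn}$. So, except with probability $(n+1)^de^{-cn}$, every set of more than $n/2$ sources spans. We work on this event.

*Reweighting.* Start with $a_i=1$ for all $i$, and define
$$V=\sum_ia_iY_i,\qquad\ell_i=a_i\operatorname{tr}(V^{-1}Y_i).$$
Then $\sum_i\ell_i=d$. While some $\ell_i>4d/n$, halve $a_i$. This leaves $\ell_i>2d/n$ and decreases no other score. Hence fewer than $n/2$ sources are ever modified.

The unmodified sources span, so integrality gives $\det V\ge3^{-d}$ throughout. Initially $\det V\le(3n4^\nu)^d$, and each halving multiplies $\det V$ by at most $e^{-\ell_i/2}\le e^{-2d/n}$. The process therefore ends after $O(n(\nu+\log n))$ steps.

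*The new instance.* Put
$$\tilde X_i=\sqrt{\tfrac{na_i}{4d}}\,X_iV^{-1/2},\qquad\tilde y_i=\sqrt{\tfrac{na_i}{4d}}\,y_i,\qquad\tilde\beta=V^{1/2}\beta.$$
Then $\|\tilde X_i\|\le1$ and $\sum_i\tilde X_i^\top\tilde X_i=\frac n{4d}I$.

Given the shuffled list of unordered triples, the positions of the $m$ exact sources form a uniformly random $m$-subset $S$. We use the matrix Chernoff bound for sampling without replacement [Tropp, 2011, Theorem 2.2]. It states that a sum of sampled matrices between $0$ and $I$, with expectation $\mu I$, is $\succeq\frac\mu2I$ except with probability $de^{-\mu/8}$. Here $\mu=m/4d$.

Now condition on the shuffle as well. The errors are fixed, and the orders within the triples are still independent and uniform. By the computation in Lemma 2.2(b), the new instance is balanced, with $\Sigma_i=\frac12\tilde X_i^\top\tilde X_i$. It satisfies $\rho^2\mathcal I(\rho)\succeq\frac m{16d}I$ for every $\rho>0$.

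The bounds on the trace and determinant give $\|V\|,\|V^{-1}\|\le2^{\mathrm{poly}(n,\nu)}$. We may therefore apply Theorem 3.1 to each coordinate of $\tilde\beta$, with $R=2^{\mathrm{poly}(n,\nu)}$ and a sufficiently small $\rho_*=r=2^{-\mathrm{poly}(n,\nu)}$. Then $L=O(\log(2n\nu))$. Multiplying the output by $V^{-1/2}$ gives the required accuracy. By the assumption on $m$, the failure probabilities sum to at most $1/n$. ∎

## 5 FEWER OBSERVATIONS DO NOT SUFFICE

The case $t=1$ is the standard argument with wide Gaussian errors. For $t=2$, we let the bias of each source depend on its covariate distribution, so that the average of its two responses carries no information.

*Proof of Theorem 1.3.* Divide the sources into $d$ equal groups, where group $j$ has covariates $\pm e_j$. Take $\beta=\beta_1e_1$ with $\beta_1\in\{0,1\}$. In each group $j\ge2$, use uniform signs, give $m/d$ sources error 0 and give the others error 2. These groups reveal nothing about $\beta_1$.

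We choose the sources of group 1 independently at random, and identify $\pm e_1$ with $\pm1$. Let $\zeta\sim\mathcal N(0,s^2)$, where $s=c_1n/m$ for a constant $c_1$ fixed below. We have $s\ge1$ when $c$ is small.

For $t=1$, use a uniform sign and the error $\zeta$. The Kullback–Leibler divergence between the two hypotheses is $1/(2s^2)$ per source.

For $t=2$, write $\bar x=(x^{(1)}+x^{(2)})/2$. Give $(x^{(1)},x^{(2)},h)\in\{\pm1\}^2\times\mathbb R$ the density proportional to
$$\exp(-h^2/2-h\bar x).$$
Given $h$, the two covariates are i.i.d. with mean $-\tanh(h/2)$, and this law is the source's $\mathcal D_i$. Given the covariates, $h\sim\mathcal N(-\bar x,1)$. Let $g\sim\mathcal N(0,1)$ and $\zeta$ be independent of each other and of these variables. The two errors are $h\pm\zeta$ if $\beta_1=1$, and $g\pm\zeta$ if $\beta_1=0$. We can draw $(h,g,\zeta)$ before the covariates, so this is a mixture of instances of our model.

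Under both hypotheses, the average response is standard Gaussian and independent of the covariates and of $\zeta$. Half the difference of the responses is $\beta_1(x^{(1)}-x^{(2)})/2+\zeta$. The divergence is again at most $1/(2s^2)$ per source.

In either construction, a source has errors at most 1 and covariate variance at least $1/2$ with probability at least $c_2/s$. For $t=2$, it is enough that $|h|,|g|,|\zeta|\le1/2$. Choose $c_1=c_2/2$, so that the expected number of such sources in group 1 is at least $2m/d$. If $C$ is large, then with probability at least $7/8$ there are at least $m/d$ of them and all errors are at most $n^2$. The instance is then valid.

The total divergence is at most $m^2/(2c_1^2nd)\le1/8$ when $c\le c_1/2$. By Pinsker's inequality, the total variation distance is at most $1/4$. So under one of the hypotheses, $|\hat\beta_1-\beta_1|\ge1/2$ with probability at least $3/8$. After discarding the invalid instances, some valid instance has failure probability at least $1/4$. ∎

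## 6 CONCLUSION AND OPEN PROBLEMS

Under arbitrary oblivious errors, with bounded and well-spread covariates, the number of reliable sources needed drops from $\Omega(\sqrt{nd})$ to $\tilde O(d)$ at a specific value of $t$. This value is two for centered covariates and three in general, and the smaller number is attained in polynomial time.

We have not optimized the powers of $L$, and their correct values remain open. It would also be interesting to obtain nearly linear running time, and to decide whether Theorem 1.2 holds with $t=2$. The lower bound of Section 5 does not exclude this, since it uses source-specific distributions and noisy reliable sources.

## References

B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.

K. Bhatia, P. Jain, P. Kamalaruban, and P. Kar. Consistent robust regression. *NeurIPS*, 2017.

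A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

E. Candès and T. Tao. Decoding by linear programming. *IEEE Transactions on Information Theory*, 2005.

R. Chartrand and W. Yin. Iteratively reweighted algorithms for compressive sensing. *ICASSP*, 2008.

S. Chaudhary and A. Bhaskara. Linear regression with heteroskedastic errors. 2026.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

S. Compton and G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*, 2024.

A. Das, A. Jain, W. Kong, and R. Sen. Efficient list-decodable regression using batches. *ICML*, 2023.

I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty, and A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665, 2025.

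D. L. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Transactions on Information Theory*, 2013.

T. d'Orsi, G. Novikov, and D. Steurer. Consistent regression when oblivious outliers overwhelm. *ICML*, 2021.

P. J. Huber. Robust regression: asymptotics, conjectures and Monte Carlo. *Annals of Statistics*, 1973.

Y. Liang and H. Yuan. Learning entangled single-sample Gaussians in the subset-of-signals model. *COLT*, 2020.

E. Mammen. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Annals of Statistics*, 1989.

J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 1989.

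C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.

A. S. Suggala, K. Bhatia, P. Ravikumar, and P. Jain. Adaptive hard thresholding for near-optimal consistent robust regression. *COLT*, 2019.

J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis*, 2011.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

# Appendix

## A PROOF OF LEMMA 2.3

We use two martingale inequalities. The first is the dual form of Doob's maximal inequality: for nonnegative random variables $a_i$, any filtration $(\mathcal F_i)$ and $q\ge1$,
$$\Big\|\sum_i\mathbb E[a_i\mid\mathcal F_i]\Big\|_{L^q}\le q\Big\|\sum_ia_i\Big\|_{L^q}.$$
The second is Theorem 2.1 of Bercu and Touati [2008]. For real square-integrable martingale differences $\delta_i$, put $V=\sum_i(\delta_i^2+\mathbb E[\delta_i^2\mid\mathcal F_{i-1}])$. Then
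$$\Pr\Big[\Big|\sum_i\delta_i\Big|\ge x,\ V\le y\Big]\le2e^{-x^2/2y}.$$

Suppose first that $f$ is real. Let $\mathcal F_i$ be generated by $\xi_1,\dots,\xi_i$, and put $D_i=f(\xi)-f(\xi^{(i)})$. The Doob martingale of $f$ has differences $\delta_i=\mathbb E[D_i\mid\mathcal F_i]$. By Jensen's inequality,
$$V\le\sum_i\mathbb E[D_i^2\mid\mathcal F_i]+\sum_i\mathbb E[D_i^2\mid\mathcal F_{i-1}].$$
Let $\Omega=\{\sum_iD_i^2\le s^2\}$, and split $D_i^2=D_i^2\mathbf 1_\Omega+D_i^2\mathbf 1_{\Omega^c}$.

The contribution of $\Omega$ has $L^q$ norm at most $2qs^2$, so it exceeds $2eqs^2$ with probability at most $e^{-q}$. The contribution of $\Omega^c$ has mean at most $8nK^2\pi$, so it exceeds $s^2\ge1$ with probability at most $8nK^2\pi$. Outside these two events, $V\le7qs^2$. Taking $x=4qs$ gives
$$\Pr[|f-\mathbb Ef|\ge4qs]\le3e^{-q}+8nK^2\pi.$$
For complex $f$, apply this to the real and imaginary parts. ∎

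## B PROOF OF LEMMA 3.2

Let $a=(1+\|\eta\|^2)^{1/2}$, so that $w=a^{\gamma-2}$. We have
$$\nabla\psi(\eta)=w\Big(I-(2-\gamma)\frac{\eta\eta^\top}{a^2}\Big).$$
One eigenvalue is $w$, and the other lies in $[(\gamma-1)w,w]$. This gives the norm and trace bounds.

If $\|z-\eta\|\le a/4$, then $|1+z^\top z-a^2|\le\frac9{16}a^2$. So $1+z^\top z$ has real part at least $\frac7{16}a^2$, and $\psi$ is holomorphic on this ball with $\|\psi\|\le Caw$. On the ball of radius $a/8\ge1/8$, Cauchy's estimates give $\|\nabla\psi\|\le Cw$ and $\|\nabla^2\psi\|\le Cw/a\le Cp$. Since $\|z\|\le2a$ there, we also get $\|\nabla\psi(z)z\|\le Caw$.

It remains to compare $aw=a^{\gamma-1}$ with $\sqrt p$. If $a\le n$, then $aw=a^{\gamma/2}\sqrt w\le\sqrt{ew}$. If $a>n$, then $aw\le e/n$. In both cases $aw\le e\sqrt p$.

Finally, $(1+\|z\|^2)^{1/2}$ is 1-Lipschitz in $z$. It therefore lies in $[\frac78a,\frac98a]$ when $\|z-\eta\|\le1/8$, which gives the bounds on $w_1(z)$. ∎

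## C PROOF OF LEMMA 3.3

By (1), $\mathbb E\omega_i=1$. Definition 2.1 and Lemma 3.2 then give
$$M_\rho^{1/2}HM_\rho^{1/2}=\sum_i\operatorname{tr}(A_i)\Sigma_i\succeq\gamma\sum_iw_\rho(\eta_i)\Sigma_i\succeq\gamma(M_\rho-I/n)\succeq\tfrac\gamma2M_\rho.$$

Each summand $Y_i$ of $B$, or of $Q$, satisfies
$$\|Y_i\|\le4\tau^2,\qquad Y_iY_i^*=Y_i^*Y_i\preceq8\tau^2p_iZ_i^\top Z_i.$$
After centering, matrix Bernstein applies with $a=8\tau^2$ and $s^2=16\tau^2$. The sample fails to be typical with probability at most $4d\exp(-c\gamma^2\Lambda)\le e^{-21L^2}$.

For $\theta\in\mathcal K$, Lemma 3.2 gives $\|\nabla\psi(\eta_i/\rho+Z_i\theta)-A_i\|\le C\varepsilon p_i$. By (3), $\|\nabla F(\theta)-B\|\le C\varepsilon$. If $c_0$ is small, a typical sample therefore satisfies
$$\|\nabla F(\theta)-H\|\le\gamma/12\qquad\text{for all }\theta\in\mathcal K.$$
Since $\mathcal K$ is convex, $F(\theta)-F(\theta')=\bar J(\theta-\theta')$ for a matrix with $\|\bar J-H\|\le\gamma/12$. This proves (a).

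If $F(\theta')=0$, then the Newton step from $\theta$ differs from $\theta'$ by
$$\nabla F(\theta)^{-1}\big(\nabla F(\theta)-\bar J\big)(\theta-\theta').$$
The matrix here has norm at most $\frac{12}{5\gamma}\cdot\frac\gamma6<\frac12$, which proves (b). ∎

## D PROOF OF PROPOSITION 3.4

We construct the root by a fixed-point iteration. At each iteration we show that the next iterate is insensitive to resampling and has almost no bias. Concentration then keeps it inside $\mathcal K$.

**The iteration.** Put $g_i=\psi(\eta_i/\rho)$, and define $N_i$ by
$$\psi(\eta_i/\rho+u)=g_i+A_iu+N_i(u).$$
Let $\Pi$ be the projection of $\mathbb C^2$ onto the ball of radius $\varepsilon$. For $0\le k\le n$, set
$$h_i^k(u)=\mathbf 1_{i\le k}\,g_i+A_iu+N_i(\Pi u),\qquad T_k(\theta)=\theta-H^{-1}\sum_i\omega_iZ_i^\top h_i^k(Z_i\theta).$$
The index $k$ switches on the constant terms one at a time. We have $T_0(0)=0$, and a fixed point of $T_n$ in $\mathcal K$ is a zero of $F$. By Lemma 3.2, $N_i\circ\Pi$ is $C\varepsilon p_i$-Lipschitz, and
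$$\|h_i^k(u)\|\le C\sqrt{p_i}\qquad\text{for }\|u\|\le1.\tag{7}$$

A *configuration* is a list $\xi=(\xi_i)_{i\le n}$ with $\xi_i=(\omega_i,Z_i)$, where $|\omega_i|\le2$ and $Z_i$ is real with $\|Z_i\|\le\tau$. The quantities $H$, $p_i$ and $h_i^k$ are deterministic and do not vary with the configuration. Call $\xi$ *regular* if $\|B-H\|\le\gamma/8$ and $Q\preceq3I$. Changing one entry moves $B$ and $Q$ by at most $8\tau^2$, so it turns a typical configuration into a regular one.

For regular $\xi$, inequality (3) shows that each $T_k$ is Lipschitz with constant at most
$$\tfrac2\gamma\big(\tfrac\gamma8+C\varepsilon\big)\le\tfrac12.$$
Let $\theta_k^j(\xi)$ be the $j$th iterate of $T_k$ starting from 0. For irregular $\xi$, set $\theta_k^j(\xi)=0$. By (3) and (7), for every configuration,
$$\|\theta_k^j\|\le C\sqrt n/\gamma\le n.\tag{8}$$

**Changing one source.** Let $\xi$ and $\tilde\xi$ be regular and differ only in entry $i$. Suppose that $\|Z_i\theta_k^l(\xi)\|\le1$ and $\|\tilde Z_i\theta_k^l(\xi)\|\le1$ for all $l\le j$. By (7), the two versions of $T_k$ differ by at most $C\tau/\gamma$ at these iterates. The contraction property then gives
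$$\|\theta_k^l(\tilde\xi)-\theta_k^l(\xi)\|\le C\tau/\gamma\qquad\text{for }l\le j+1.\tag{9}$$
In particular, for any $Z$ with $\|Z\|\le\tau$, the vector $Z\theta_k^l$ changes by at most $C\tau^2/\gamma\le\varepsilon/8$.

**The induction.** Now let $\xi$ be the random configuration, and let $\xi'$ be an independent copy. Let $\Omega_j$ be the event that both are typical and that
$$\|Z_i\theta_k^l(\xi)\|\le\varepsilon/2\quad\text{and}\quad\|Z_i'\theta_k^l(\xi)\|\le\varepsilon/2\qquad\text{for all }i,k\text{ and all }l\le j.$$
Put $\pi_j=\Pr[\Omega_j^c]$, $q=20L^2$ and $j_0=\lceil\log_2n\rceil$. We prove that
$$\pi_j\le n^{6j}e^{-q}\qquad\text{for }0\le j\le j_0.\tag{10}$$
The right side is always at most $e^{-8L^2}$. The case $j=0$ follows from Lemma 3.3. Assume (10) for some $j<j_0$.

**Step 1: sensitivity.** Fix $k$ and work on $\Omega_j$. Let $\Delta^l$ be the $d\times n$ matrix with columns
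$$\Delta_i^l=\theta_k^l(\xi^{(i)})-\theta_k^l(\xi).$$
We claim that
$$\|\Delta^l\|\le C/\gamma\qquad\text{for }l\le j+1.\tag{11}$$

Fix $l\le j$, and abbreviate $\theta=\theta_k^l(\xi)$ and $\Delta=\Delta^l$. Let $T$ and $T^{(i)}$ be the maps $T_k$ for $\xi$ and $\xi^{(i)}$. By (9), all the vectors $Z_s\theta$, $Z_s(\theta+\Delta_i)$ and $Z_s'(\theta+\Delta_i)$ have norm less than $\varepsilon$. Hence $T$ is holomorphic near $\theta$, with $\|\nabla T(\theta)\|\le1/2$. Taylor's theorem and Lemma 3.2 give
$$\Delta_i^{l+1}=(T^{(i)}-T)(\theta+\Delta_i)+\nabla T(\theta)\Delta_i-H^{-1}\sum_s\omega_sZ_s^\top R_{si},$$
where $\|R_{si}\|\le Cp_s\|Z_s\Delta_i\|^2$. We bound the three resulting matrices by applying them to a unit vector $a\in\mathbb C^n$.

The first has columns $H^{-1}(Z_i^\top u_i-Z_i'^\top u_i')$, where $\|u_i\|,\|u_i'\|\le C\sqrt{p_i}$ by (7). Applying (3) to both $\xi$ and $\xi'$ bounds its norm by $C/\gamma$. The second has norm at most $\|\Delta\|/2$.

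For the third, (3) and Cauchy–Schwarz give
$$\begin{aligned}\Big\|\sum_s\omega_sZ_s^\top\sum_ia_iR_{si}\Big\|^2&\le C\sum_sp_s\Big(\sum_i|a_i|\,\|Z_s\Delta_i\|^2\Big)^2\\&\le C\sum_sp_s\Big(\sum_i\|Z_s\Delta_i\|^2\Big)\Big(\sum_i|a_i|^2\|Z_s\Delta_i\|^2\Big)\\&\le C\tau^2\|\Delta\|^2\max_i\|\Delta_i\|^2.\end{aligned}$$
The last line uses (3) and the bound $\sum_i\|Z_s\Delta_i\|^2\le2\tau^2\|\Delta\|^2$, which holds because $Z_s$ has two rows. By (9), the third matrix has norm at most $C\tau^2\gamma^{-2}\|\Delta\|\le\|\Delta\|/4$.

Altogether $\|\Delta^{l+1}\|\le C/\gamma+\frac34\|\Delta^l\|$. Since $\Delta^0=0$, this proves (11).

**Step 2: bias.** We claim that
$$\big\|\mathbb E[\theta_k^{j+1}-\theta_{k-1}^{j+1}]\big\|\le3n\pi_j\qquad\text{for }1\le k\le n.\tag{12}$$

When $\omega_k$ is set to zero, $T_k$ and $T_{k-1}$ become the same map $T_\circ$. This map and its iterates $\theta_\circ^l$ from 0 depend only on $(\xi_i)_{i\ne k}$. Define two events:

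- $\mathcal A$: every choice of entry $k$ gives a regular configuration, and $\|Z_i\theta_\circ^l\|\le\frac34\varepsilon$ for all $i\ne k$ and $l\le j$.
- $\mathcal B$: $\|Z_k\theta_\circ^l\|\le\frac34\varepsilon$ for all $l\le j$.

The event $\mathcal A$ does not involve $\xi_k$, and $\mathcal B$ does not involve $\omega_k$. By (9), $\Omega_j\subseteq\mathcal A\cap\mathcal B$.

Fix all variables except $\omega_k$ so that $\mathcal A\cap\mathcal B$ holds. Apply (9) starting from $\omega_k=0$. It shows that for every $|\omega_k|\le2$, all arguments of $\Pi$ in the first $j+1$ iterations of $T_k$ and $T_{k-1}$ have norm at most $\frac78\varepsilon$. The projections are therefore inactive. So for $l\le j+1$, the difference $\theta_k^l-\theta_{k-1}^l$ is holomorphic in $\omega_k$ on the open disc and continuous on its closure. It vanishes at $\omega_k=0$.

Let $D^l$ be its derivative at $\omega_k=0$. Since $h_k^k-h_k^{k-1}=g_k$, the chain rule gives
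$$D^0=0,\qquad D^{l+1}=\nabla T_\circ(\theta_\circ^l)\,D^l-H^{-1}Z_k^\top g_k.$$
Thus $D^{j+1}=\Gamma Z_k^\top g_k$, where $\Gamma$ is defined on all of $\mathcal A$, depends only on $(\xi_i)_{i\ne k}$, and has norm at most $4/\gamma$. Averaging over $\omega_k$ by (1), we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal A\cap\mathcal B}(\theta_k^{j+1}-\theta_{k-1}^{j+1})\big]=\mathbb E\big[\mathbf 1_{\mathcal A\cap\mathcal B}\,\Gamma Z_k^\top g_k\big]=-\mathbb E\big[\mathbf 1_{\mathcal A\setminus\mathcal B}\,\Gamma Z_k^\top g_k\big].$$
The last equality holds because $Z_k$ has mean zero and is independent of $\mathbf 1_{\mathcal A}\Gamma$. The right side has norm at most $n\pi_j$. By (8), the complement of $\mathcal A\cap\mathcal B$ contributes at most $2n\pi_j$. This proves (12).

Since $\theta_0^{j+1}=0$, summing (12) gives $\|\mathbb E\theta_k^{j+1}\|\le3n^2\pi_j\le1$ for every $k$.

**Step 3: concentration.** For a fixed unit vector $u$, apply Lemma 2.3 to $f=u^\top\theta_k^{j+1}$. By (8) and (11), we may take $K=n$, $s=C/\gamma$ and $\pi=\pi_j$. Together with Step 2, this gives
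$$\Pr\big[|u^\top\theta_k^{j+1}(\xi)|>Cq/\gamma\big]\le\pi':=6e^{-q}+16n^3\pi_j.\tag{13}$$

The two rows of $Z_i'$ are independent of $\xi$ and have norm at most $\tau$. So, except with probability $2\pi'$,
$$\|Z_i'\theta_k^{j+1}(\xi)\|\le C\tau q/\gamma\le\varepsilon/4.$$
The last inequality is where we need $\Lambda=C_0L^8$. The pair $(Z_i,\xi^{(i)})$ has the same law as $(Z_i',\xi)$, so the same statement holds for $Z_i\theta_k^{j+1}(\xi^{(i)})$. On $\Omega_j$, inequality (9) then gives $\|Z_i\theta_k^{j+1}(\xi)\|\le\varepsilon/4+\varepsilon/8$.

A union bound over $i$ and $k$ yields
$$\pi_{j+1}\le\pi_j+4n(n+1)\pi'\le n^{6(j+1)}e^{-q},$$
since $n$ is large. This completes the induction.

**Conclusion.** On $\Omega_{j_0}$, let $\theta_*$ be the fixed point of $T_n$. By (8) and contraction,
$$\|\theta_*-\theta_n^{j_0}\|\le2^{-j_0}n\le1.$$
Hence $\|Z_i\theta_*\|\le\varepsilon/2+\tau\le\frac34\varepsilon$ for all $i$, and so $F(\theta_*)=0$. By (10), $\Omega_{j_0}$ fails with probability at most $e^{-8L^2}$. Finally, (13) with $j=j_0-1$ and $k=n$ gives
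$$|v^\top\theta_*|\le(Cq/\gamma+1)\|v\|\le CL^3\|v\|,$$
except with a further probability of at most $e^{-8L^2}$. ∎
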